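# When the Weights Certify the Answer: Sequential Monte Carlo for Zero–One Tables With Arbitrary Margins

Claude

*Autonomous unpublished manuscript*

Sequential importance sampling (SIS) of zero–one tables is accurate for some margins and exponentially wrong for others. Users tell the two cases apart by inspecting the importance weights. We prove that this practice is sound for every pair of margins, provided that the columns are taken in order of their sums and drawn by conditional-Poisson sampling, with or without conditioning on feasibility. Outside an event of small probability, a largest normalized weight below an explicit inverse polynomial implies that the error is at most a multiple of the reported standard error plus an observable remainder. The polynomial is large. The proof rests on a new expansion theorem: when the column sums are sorted, swaps between consecutive columns alone mix rapidly. In contrast, the "more delicate" sampler of Chen, Diaconis, Holmes, and Liu can be wrong by a superpolynomial factor on sorted columns while reporting a superpolynomially large effective sample size. Finally, one extra weight evaluation per table gives a certificate, with a quadratic constant, for any proposal whose probabilities are positive and can be evaluated.

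KEY WORDS: Conditional inference; Convergence diagnostic; Counting problem; Effective sample size; Sequential importance sampling; Spectral gap; Zero–one table.

## 1. INTRODUCTION

### 1.1 Darwin's Finches Revisited

Tests for competition among species, and exact tests of the Rasch model, compare an observed zero–one table with the uniform distribution on all tables having the same margins. Chen, Diaconis, Holmes, and Liu (2005), abbreviated CDHL, approximated this distribution by building tables one column at a time and weighting each by the reciprocal of its probability.

For the table of Galápagos finches, 10,000 weighted samples put the number of tables at $(6.72\pm.07)\times10^{16}$, and an exact computation confirmed this. For a $50\times50$ table, CDHL reported $(7.7\pm.1)\times10^{432}$. There no exact value was given, and the evidence for the estimate was that the observed weights were nearly equal.

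Such evidence has an obvious weakness. The tables with large weights are exactly those that are seldom drawn, so a simulation might see only well-behaved weights and still miss most of the tables. We ask whether this can happen. A main attraction of SIS over Markov chain Monte Carlo is that its accuracy can supposedly be read from its own output.

### 1.2 Problem Formulation

Blanchet (2009) proved that SIS is efficient for sufficiently sparse margins. Bezáková, Sinclair, Štefankovič, and Vigoda (2012) found margins for which it underestimates the count exponentially, although its running mean appears to settle. They singled out the problem of understanding when SIS performs well. Markov chain methods count tables in polynomial time for all margins (Jerrum, Sinclair, and Vigoda 2004; Bezáková, Bhatnagar, and Vigoda 2007), but those results do not say whether the weights of an SIS run can be believed.

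The usual diagnostic is the effective sample size (Kong, Liu, and Wong 1994). Chatterjee and Diaconis (2018) proposed one based on the largest normalized weight. They gave an abstract example in which it fails, justified it asymptotically for certain Gibbs measures, and expected it to be valid in many natural problems. We know of no earlier proof that either diagnostic is valid for tables with arbitrary margins.

We give such a proof by showing that the distribution of the weights has no wide gaps. If many tables have weights above the observed range, then some have weights only moderately above it, and the sampler would have found them. Passing from local probability ratios to a global conclusion by isoperimetry is a familiar idea (see, e.g., Koehler, Heckett, and Risteski 2023), and Fu, Qin, and Wang (2026) recently proved that the swap graph on tables expands for all margins. Their theorem is not sufficient here, because a swap between distant columns changes the sampler's state at every intervening step. We need expansion under swaps between consecutive columns. This holds for all row sums exactly when the column sums are sorted, an ordering that CDHL adopted on empirical grounds.

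Section 2 defines the samplers and the diagnostics. Section 3 gives the main theorem, and Section 4 proves the expansion theorem behind it. Section 5 shows that the delicate sampler of CDHL can fail without warning. Section 6 gives a certificate for arbitrary proposals, and Section 7 discusses limitations. The longer proofs are in the appendixes.

## 2. SEQUENTIAL IMPORTANCE SAMPLING AND ITS DIAGNOSTICS

Let $\Sigma$ be the set of $m\times n$ zero–one tables with row sums $\mathbf r$ and column sums $\mathbf c$. Assume that $m,n\ge2$ and that $\Sigma$ is nonempty. Write $Z=|\Sigma|$, and let $p$ be the uniform distribution on $\Sigma$.

One run of a sampler produces the table $T\in\Sigma$ with probability $q(T)>0$, and otherwise fails. Its weight is $w(T)=1/q(T)$, or 0 after a failure. From $N\ge2$ independent runs with weights $w_1,\ldots,w_N$, we estimate $Z$ and $\mu=E_ph$, where $h:\Sigma\to[0,1]$, by

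$$\hat Z=\frac1N\sum_iw_i,\qquad \hat\mu=\frac{\sum_iw_ih(T_i)}{\sum_iw_i}.$$

An indicator function $h$ gives a $p$ value. The customary standard errors are defined by

$$\operatorname{se}(\hat Z)^2=\frac{\sum_i(w_i-\hat Z)^2}{N(N-1)},\qquad \operatorname{se}(\hat\mu)^2=\frac{\sum_iw_i^2\{h(T_i)-\hat\mu\}^2}{N(N-1)\hat Z^2}.$$

The diagnostics, all computed from the sample, are

$$cv^2=\frac{N\operatorname{se}(\hat Z)^2}{\hat Z^2},\qquad \mathrm{ESS}=\frac N{1+cv^2},\qquad Q=\frac{\max_iw_i}{\sum_iw_i}.$$

If every run fails, put $\mathrm{ESS}=0$ and $Q=\infty$.

*Definition 1.* A statistic $Q$ *certifies* the sampler with constant $\Gamma$ if, for all $N$, all $h$, and all $0<\delta<1$, each of the following implications holds with probability at least $1-\delta$, where $\lambda=\log(6/\delta)$:

$$10\Gamma\lambda Q\le1\ \Longrightarrow\ |\hat Z-Z|\le1.5\sqrt\lambda\,\operatorname{se}(\hat Z)+6\Gamma\lambda Q\hat Z,\tag{1}$$

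$$10\Gamma\lambda Q\le1\ \Longrightarrow\ |\hat\mu-\mu|\le3\sqrt\lambda\,\operatorname{se}(\hat\mu)+12\Gamma\lambda Q.\tag{2}$$

The definition assumes nothing about the true variance of the weights. A certified sampler may be very poor, but it is unlikely to be poor and pass the test.

We now describe the conditional-Poisson samplers. Identify a column with the set $S$ of rows in which it has a 1. Before column $t$ is drawn, let $\mathbf s$ be the vector of *residuals*, that is, the row sums still to be filled. The sampler chooses $S$ with probability proportional to

$$\prod_{i\in S}\theta_t(s_i)\cdot 1\{\mathbf s-\mathbf 1_S\in\mathcal M_t\},\tag{3}$$

and it fails if no set is allowed. There are two choices of $\mathcal M_t$.

- For the *basic sampler*, $\mathcal M_t$ consists of the vectors in $\{0,\ldots,n-t\}^m$ with total $c_{t+1}+\cdots+c_n$. This is the method of CDHL (sec. 3).
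- For the *conditioned sampler*, $\mathcal M_t$ consists of the row-sum vectors of zero–one tables with column sums $c_{t+1},\ldots,c_n$. This sampler never fails, and it can be implemented by dynamic programming (Harrison and Miller 2013).

The numbers $\theta_t(s)$ are arbitrary positive constants. Let $R$ be the largest of the ratios $\theta_t(s)/\theta_t(s')$. CDHL used $\theta_t(s)=s/(n-t+1-s)$. The values at $s=0$ and $s=n-t+1$ concern forced rows and may be set to 1, so their choice has $R\le n^2$.

## 3. CERTIFIED ESTIMATES FOR ALL MARGINS

A *swap* exchanges the 0's and 1's of a $2\times2$ submatrix that has one 1 in each row and each column. Two tables are *neighbors* if they differ by a swap in two consecutive columns. The rows of the swap are unrestricted.

*Theorem 1.* Suppose that $c_1,\ldots,c_n$ is nonincreasing or nondecreasing. For any row sums, $Q$ certifies both the basic sampler and the conditioned sampler with

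$$\Gamma=m^3n^5R^4.$$

More generally, for such column sums, $Q$ certifies with $\Gamma=mn^5L$ any sampler satisfying $q(T)\le Lq(T')$ for all neighbors $T,T'$, where $L\ge1$.

Both $Q$ and $\operatorname{se}(\hat Z)/\hat Z$ are at most $\mathrm{ESS}^{-1/2}$. The theorem therefore also validates the effective sample size. Under its hypotheses, for $0<\epsilon\le1$ and every $N$,

$$P\bigl\{\mathrm{ESS}\ge(10\Gamma\lambda/\epsilon)^2\ \text{ and }\ |\hat Z-Z|>\epsilon\hat Z\bigr\}\le\delta.\tag{4}$$

### 3.1 Why the Weights Have No Wide Gaps

For $x>0$, let $A_x=\{T\in\Sigma:w(T)\le x\}$ and $B_x=\Sigma\setminus A_x$. The first lemma is the statistical part of the argument. It allows an auxiliary variable $M$, which we need in Section 6.

*Lemma 1.* Suppose that each run also yields a variable $M\ge w$ taking finitely many values. Suppose that, for some $\Gamma\ge1$ and all $x>0$,

$$\frac{|A_x||B_x|}Z\le\Gamma x\,P(M>x).\tag{5}$$

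Then $\max_iM_i/\sum_iw_i$ certifies the sampler with constant $\Gamma$.

*Lemma 2.* For the basic and conditioned samplers, neighbors satisfy $q(T)\le m^2R^4q(T')$.

These lemmas are proved in Appendixes A and B. The remaining ingredient is Theorem 2 of the next section. For $B\subseteq\Sigma$, let $\partial B$ be the set of tables in $B$ that have a neighbor in $A=\Sigma\setminus B$. For sorted column sums, Theorem 2 gives

$$\frac{|A||B|}Z\le mn^5|\partial B|.\tag{6}$$

*Proof of Theorem 1.* A table in $\partial B_x$ has a neighbor of probability at least $1/x$, so its own probability is at least $1/(Lx)$. Hence $|\partial B_x|\le Lx\,P(w>x)$. By (6), condition (5) holds with $M=w$ and $\Gamma=mn^5L$. Lemmas 1 and 2 complete the proof. ∎

### 3.2 How Much the Certificate Asks For

A sufficiently accurate sampler does pass the test. Let $\varepsilon_i$ be independent random signs. Jensen's inequality and symmetrization give

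$$E\max_i|w_i-Z|\le E\Bigl|\sum_i\varepsilon_i(w_i-Z)\Bigr|\le2N\,E|\hat Z-Z|.$$

Thus $\max_iw_i/(NZ)$, which equals $Q\hat Z/Z$ when $\hat Z>0$, has mean at most $1/N+2E|\hat Z/Z-1|$. In particular, if $R$ and the true squared coefficient of variation are polynomially bounded, then a polynomial sample size passes the test with high probability.

The constant $\Gamma$ must grow with the table. Take $m-2$ rows of sum 3, two rows of sum 2, and $\mathbf c=(m-1,m-1,m-1,1)$. Use the conditioned sampler with the CDHL choice of $\theta$. With probability $1-6/(m+4)$, the zero of the first column falls in a row of sum 3. There are then two completions, and the weight is $2(m+4)$. But $Z\ge6(m-2)$. With $N=\lfloor m/20\rfloor$, there is thus probability at least .7 that all weights are equal, $Q=1/N$, and $\hat Z\le(1/3+o(1))Z$. So $\Gamma$ must be at least of order $m$.

## 4. SWAPS BETWEEN CONSECUTIVE COLUMNS

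For a function $f$ on $\Sigma$, let $E_{jk}f$ be its conditional expectation under $p$ given all columns except $j$ and $k$. Put

$$\mathcal E_{jk}(f)=E_p(f-E_{jk}f)^2.$$

*Theorem 2.* (a) If $c_1,\ldots,c_n$ is monotone, then for any row sums and any $f$,

$$\operatorname{var}_p(f)\le n^4\sum_{t=1}^{n-1}\mathcal E_{t,t+1}(f),\tag{7}$$

and (6) holds for every $B\subseteq\Sigma$.

(b) If $c_1,\ldots,c_n$ is not monotone and $0<c_t<m$ for all $t$, then there are row sums for which the neighbor graph on $\Sigma$ is disconnected.

By (7), the chain that resamples a random pair of consecutive columns has spectral gap at least $n^{-5}$, however many rows there are. We start from the corresponding result for all pairs, which its authors stated for rows.

*Lemma 3* (Fu et al. 2026, lemma 4.1 and thm. 5.1). For any margins and any $f$,

$$\operatorname{var}_p(f)\le\sum_{j<k}\mathcal E_{jk}(f).$$

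The new step is that a column of intermediate sum can relay an exchange between two other columns.

*Lemma 4.* If $j,k,l$ are distinct and $c_j\ge c_k\ge c_l$, then for any row sums and any $f$,

$$\mathcal E_{jl}(f)\le4\{\mathcal E_{jk}(f)+\mathcal E_{kl}(f)\}.$$

Appendix C proves this by showing that, in any three-column table, the columns of largest and smallest sum have maximal correlation at most $1/\sqrt2$.

*Proof of Theorem 2.* (a) Repeated bisection with Lemma 4 shows that if $0<l-j\le2^a$, then

$$\mathcal E_{jl}(f)\le4^a\sum_{t=j}^{l-1}\mathcal E_{t,t+1}(f).$$

We may take $4^a\le4n^2$. Each $t$ satisfies $j\le t<l$ for at most $n^2/4$ pairs $(j,l)$. Summing over pairs and applying Lemma 3 proves (7).

To prove (6), divide $\Sigma$ into classes $F$ of tables that agree outside columns $t$ and $t+1$. Then

$$Z\,\mathcal E_{t,t+1}(1_B)=\sum_F\frac{|A\cap F||B\cap F|}{|F|}.\tag{8}$$

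Within a class, a fixed set of $D\le m$ rows have exactly one 1 in the two columns. A table of the class is a choice of which of these rows have it in column $t$, and their number is fixed.

If $|F|>1$, swaps therefore make $F$ a Johnson graph. Its degree is at most $D^2/4$, and its smallest positive Laplacian eigenvalue is $D$ (Diaconis and Shahshahani 1987). The number of edges from $A\cap F$ to $B\cap F$ is thus at least $D|A\cap F||B\cap F|/|F|$ and at most $D^2|\partial B\cap F|/4$. So (8) is at most $m|\partial B|/4$. Since $\operatorname{var}_p(1_B)=|A||B|/Z^2$, inequality (7) gives (6).

(b) After exchanging 0's and 1's if necessary, there are $j<k<l$ with $c_j,c_l<c_k$. Put $a=c_k$. Let column $l$ be $\{a-c_l+1,\ldots,a\}$, let each other column $t$ be $\{1,\ldots,c_t\}$, and take the row sums of this table.

The first $a$ rows contain $\sum_t\min(c_t,a)$ 1's, which is the largest number possible. Hence, in every table with these margins, column $k$ equals $\{1,\ldots,a\}$, and every other column contains it or is contained in it. No swap can involve column $k$, so neighbors have the same row sums over the first $k-1$ columns. The swap of our table in rows $1,a$ and columns $j,l$ changes those sums. ∎

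## 5. THE MORE DELICATE METHOD CAN FAIL WITHOUT WARNING

For their zero–one examples, CDHL used a third sampler (their sec. 4). Before column $t$, it sorts the rows by decreasing residual and computes

$$v_\ell=\sum_{i\le\ell}s_i-\sum_{j>t}\min(c_j,\ell),\qquad z_\ell=\ell-v_\ell.\tag{9}$$

For the table to be completed, the first $\ell$ rows must receive at least $v_\ell$ 1's, or equivalently at most $z_\ell$ 0's. An index with $v_\ell>0$ is a *knot*. A knot is discarded if an earlier knot has $v$ at least as large, or if a later knot has $z$ at least as small.

The remaining knots cut the rows into blocks. For each block in turn, the number of 1's is chosen uniformly among its feasible values. Their positions are then chosen by conditional-Poisson sampling, with the CDHL choice of $\theta$.

This rule differs from the conditioned sampler only in how the block totals are chosen. A single swap can, however, create or remove a knot, and this can change a probability by a superpolynomial factor.

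*Theorem 3.* Take $H=10k^3$ rows of sum 3 and $G=k^2$ rows of sum 2, so that $m=H+G$, and take the nonincreasing column sums

$$\mathbf c=(m-k,\ m-k,\ H+1,\ 2k-1).$$

Run the delicate sampler on the columns in this order $N$ times, where $k^2\le N\le2^{k/10}$. With probability tending to 1 as $k\to\infty$,

$$cv^2\le3k,\qquad Q\le\frac{3k}N,\qquad \hat Z\le2\Bigl(\frac4k\Bigr)^kZ.$$

Moreover, there is an event of true probability at most $(4/k)^k$ whose estimated probability tends to 1 in probability.

The proof is in Appendix D. For $N=\lfloor2^{k/10}\rfloor$, the effective sample size and the factor by which the count is wrong are both at least $\exp(am^{1/3})$, for a constant $a>0$. Thus $Q$ does not certify the delicate sampler with any constant polynomial in $m$ and $n$, and (4) fails for it as well. Replacing the uniform choice of block totals by conditioning, as in (3), restores the guarantee.

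## 6. A CERTIFICATE FOR ANY PROPOSAL

Theorem 1 uses only what an ordinary simulation reports. With a little additional work, we can cover every proposal and obtain a much smaller constant.

After each successful run, choose a pair of columns of $T_i$ uniformly at random and resample that pair uniformly given the rest. This is the Curveball move (Strona et al. 2014; see also Verhelst 2008). Call the result $T_i'$, and evaluate its weight. Set $M_i=\max\{w(T_i),w(T_i')\}$, with $M_i=0$ after a failure, and let

$$Q^*=\frac{\max_iM_i}{\sum_iw_i}.$$

The tables $T_i'$ do not enter the estimates.

*Theorem 4.* For any margins, in any order, and any sampler with $q>0$ on $\Sigma$, the statistic $Q^*$ certifies the sampler with $\Gamma=\binom n2$. If pairs of rows are resampled instead, it does so with $\Gamma=\binom m2$.

*Proof.* Let $K$ be the transition matrix of the resampling move. Apply Lemma 3 to the indicator of $B_x$, and use identity (8) for each pair of columns. Since $xq(T)\ge1$ on $A_x$,

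$$\frac{|A_x||B_x|}Z\le\binom n2\sum_{T\in A_x}K(T,B_x)\le\binom n2x\sum_Tq(T)K(T,B_x)\le\binom n2x\,P(M>x).$$

Now apply Lemma 1. The row version follows by transposition. ∎

This covers the delicate sampler, as well as learned proposals such as that of Chen et al. (2026). The finch table has 12 rows once its row of 1's is removed, so $\Gamma=66$. At $\delta=.05$, the test is passed when $Q^*\le3\times10^{-4}$.

## 7. DISCUSSION

For sorted columns and conditional-Poisson proposals with polynomially bounded $R$, a simulation can establish its own accuracy, whatever the margins. Mixing still plays a part. No Markov chain is run in Theorem 1, but the weights can be trusted because a particular chain mixes rapidly.

The results have limits. They detect inefficiency and do not cure it, so the examples of Bezáková et al. (2012) remain hard for the CDHL sampler. The constant in Theorem 1 is far too large for routine use, and Theorem 4 is the version to apply in practice. Section 3.2 gives only a linear lower bound, and we do not know the correct order of $\Gamma$.

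Theorem 2(b) shows that our proof of Theorem 1 needs sorted columns, but it does not describe how the diagnostics behave in other orders. Theorem 3 concerns sampling by columns, and we have not analyzed the transposed sampler on those margins. Tables with structural zeros or with general integer entries are not covered.

## APPENDIX A: PROOF OF LEMMA 1

Put $W=\max_iM_i$ and $Q=W/(N\hat Z)$. We always have $Q\ge1/N$, and $\lambda>\log6$. The condition $10\Gamma\lambda Q\le1$ therefore requires $N\ge18$ and $W>0$, and we assume both.

Let $f$ be a function on $\Sigma$ with values in an interval $I$ of length 1 that contains 0. Put $y=wf(T)$, with $y=0$ after a failure. Then $Ey=F$, where $F=\sum_Tf(T)$. Let $\bar y$ and $\operatorname{se}(\bar y)$ be the sample mean and its usual standard error. We show that, with probability at least $1-\delta$, the condition $10\Gamma\lambda Q\le1$ implies

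$$|\bar y-F|\le1.5\sqrt\lambda\,\operatorname{se}(\bar y)+6\Gamma\lambda W/N.\tag{A.1}$$

*Conditioning on the largest run.* Attach an independent uniform variable $U_i$ to each run, and rank the runs lexicographically by $(M_i,U_i)$. Let $\eta$ be the conditional probability that a new run would outrank the top run. Then $P(\eta>a)=(1-a)^N$ for $0\le a\le1$.

Given the index and outcome of the top run, the other $N-1$ runs are independent, each conditioned to rank below it. For them $w\in[0,W]$ and $y\in WI$. Let $\nu$ and $\nu_f$ be their conditional means of $w$ and $y$. Let $\bar y'$ and $V'$ be the sample mean and unbiased sample variance of their values of $y$.

With probability at least $1-6e^{-\lambda}=1-\delta$, the following three statements hold:

$$\eta\le\lambda/N,\tag{A.2}$$

$$N\hat Z-W\le2N\nu+\lambda W,\tag{A.3}$$

$$|\bar y'-\nu_f|\le\sqrt{\frac{2V'\lambda}{N-1}}+\frac{7W\lambda}{3(N-2)}.\tag{A.4}$$

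Indeed, (A.2) fails with probability at most $e^{-\lambda}$. So does (A.3), by Markov's inequality and the bound $Ee^X\le e^{2EX}$ for $X\in[0,1]$. Statement (A.4) is the empirical Bernstein inequality for $N-1$ iid variables in an interval of length $W$. Each of its two sides fails with probability at most $2e^{-\lambda}$ (Maurer and Pontil 2009, thm. 4).

*Bounding the unseen tables.* Assume (A.2)–(A.4) and $10\Gamma\lambda Q\le1$. Then $\eta\le.1$, and (A.3) gives $2\nu\ge\hat Z(1-2\lambda Q)\ge.8\hat Z$. Write $A=A_W$ and $B=B_W$. Taking expectations over a new run,

$$|A|=E(w;\,w\le W)\ge(1-\eta)\nu\ge\hat Z/3.$$

By (5) and (A.2), $|A||B|/Z\le\Gamma\lambda W/N$. Hence $|B|/Z\le3\Gamma\lambda Q\le.3$. This gives $|A|/Z\ge.7$, and the same inequality now yields

$$|B|\le1.5\,\Gamma\lambda W/N.\tag{A.5}$$

*Collecting the errors.* The difference $F-\nu_f$ is the expectation of $y-\nu_f$ over the event that a new run outranks the top run. Both $y1\{w\le W\}$ and $\nu_f$ lie in $WI$, and $E(|y|;\,w>W)\le|B|$. Thus

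$$|F-\nu_f|\le W\eta+|B|\le(1+1.5\Gamma)\lambda W/N.$$

Next, $(N-2)V'\le N(N-1)\operatorname{se}(\bar y)^2$. Since $N\ge18$, the right side of (A.4) is at most $1.5\sqrt\lambda\,\operatorname{se}(\bar y)+2.7\lambda W/N$. Finally, $|\bar y-\bar y'|\le W/N\le.6\lambda W/N$. Adding these three bounds proves (A.1).

Taking $f=1$ gives (1). For (2), take $f=h-\mu$. Then $F=0$ and $\bar y=\hat Z(\hat\mu-\mu)$, and the triangle inequality gives

$$\operatorname{se}(\bar y)\le\hat Z\operatorname{se}(\hat\mu)+|\hat\mu-\mu|\operatorname{se}(\hat Z).$$

Because $\operatorname{se}(\hat Z)^2\le Q\hat Z^2N/(N-1)$, we have $1.5\sqrt\lambda\,\operatorname{se}(\hat Z)\le\hat Z/2$. Substituting in (A.1) and rearranging gives (2). ∎

## APPENDIX B: PROOF OF LEMMA 2

Let $\mathbf e_i$ denote the $i$th unit vector. Both choices of $\mathcal M_t$ have the following standard exchange property. If $\mathbf y,\mathbf y'\in\mathcal M_t$ and $y_a>y_a'$, then there is an $i$ with $y_i<y_i'$ such that

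$$\mathbf y-\mathbf e_a+\mathbf e_i\in\mathcal M_t,\qquad\mathbf y'+\mathbf e_a-\mathbf e_i\in\mathcal M_t.\tag{B.1}$$

For the basic sampler, any $i$ with $y_i<y_i'$ works. For the conditioned sampler, take tables $Y,Y'$ realizing the two vectors. Direct each cell where only $Y$ has a 1 from its row to its column, and each cell where only $Y'$ has a 1 the other way. Columns have equal indegree and outdegree, and row $a$ has excess outdegree. So a directed path leads from $a$ to a row $i$ with excess indegree. Exchanging the entries of $Y$ and $Y'$ along this path proves (B.1).

Now let $T'$ be obtained from $T$ by moving a 1 in row $a$ from column $t$ to column $t+1$, and a 1 in row $b$ the opposite way. Only steps $t$ and $t+1$ of the sampler are affected. The residuals before column $t+1$ are $\mathbf s$ for $T$ and $\mathbf s'=\mathbf s+\mathbf e_a-\mathbf e_b$ for $T'$. After that column they have a common value $\mathbf y^0$, with $y^0_a=s_a$ and $y^0_b=s_b-1$.

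At each of the two steps, one factor of the product in (3) changes. If $C(\mathbf s)$ denotes the normalizing constant at step $t+1$, then

$$\frac{q(T)}{q(T')}\le R^2\,\frac{C(\mathbf s')}{C(\mathbf s)}.$$

The terms of $C(\mathbf s')$ are indexed by the vectors $\mathbf y'\in\mathcal M_{t+1}$ with $\mathbf s'-\mathbf y'\in\{0,1\}^m$. Such a vector has $y'_a\in\{y^0_a,y^0_a+1\}$ and $y'_b\in\{y^0_b-1,y^0_b\}$. Apply (B.1) with $\mathbf y^0$ to correct coordinate $a$ if necessary, and then coordinate $b$ if necessary. Each application moves two coordinates one unit toward $\mathbf y^0$. The result $\mathbf y\in\mathcal M_{t+1}$ agrees with $\mathbf y^0$ at $a$ and $b$, and with $\mathbf y^0$ or $\mathbf y'$ at every other coordinate. It therefore indexes a term of $C(\mathbf s)$.

The column $\mathbf s-\mathbf y$ contains $b$ and omits $a$. Outside these two rows, it has at most one 1 that $\mathbf s'-\mathbf y'$ lacks. The two terms are thus products of $c_{t+1}$ factors, all but at most two of which agree, so their ratio is at most $R^2$.

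Each correction is either skipped or uses one of $m-1$ other coordinates. Hence at most $m^2$ vectors $\mathbf y'$ lead to a given $\mathbf y$, and $C(\mathbf s')\le m^2R^2C(\mathbf s)$. ∎

## APPENDIX C: PROOF OF LEMMA 4

By conditioning on all other columns, we may assume that there are just three, with $c_1\ge c_2\ge c_3$. Delete the rows of sum 0 or 3, which lowers the column sums equally. Call a remaining row *single* or *double* according to its sum. The *position* of a single row is the column of its 1, and the position of a double row is the column of its 0. This encoding, and the separate treatment of functions of the counts in case (b), follow Fu et al. (2026, sec. 5).

The operator $E_{12}$ is conditional expectation given column 3, and $E_{23}$ is conditional expectation given column 1. Let $f$ be a nonconstant eigenfunction of $E_{12}E_{23}E_{12}$ with eigenvalue $\rho>0$. Then $f$ depends only on column 3. The function $g=E_{23}f$ depends only on column 1, and $E_{12}g=\rho f$. We claim that $\rho\le1/2$.

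*Case (a): Some transposition $\tau$ of two rows of equal sum changes $f$.* This transposition commutes with $E_{12}$ and $E_{23}$. Replacing $f$ by $f-f\circ\tau$, we may assume that $f$ and $g$ change sign under $\tau$. Then $f$ vanishes unless exactly one of the two rows has position 3, because otherwise $\tau$ leaves column 3 unchanged. Likewise, $g$ vanishes unless exactly one of them has position 1.

Start from a table where $f\ne0$, and resample columns 1 and 2. The row in position 3 stays there, so $g$ vanishes unless the other row takes position 1. Among the $D$ rows in positions 1 and 2, a uniformly chosen set of $(D-c_1+c_2)/2\le D/2$ rows receives a 0 in column 1. If our two rows are double, it follows that $\rho\|f\|_\infty\le\|g\|_\infty/2$.

In the same way, if the two rows are single, then $c_2\ge c_3$ gives $\|g\|_\infty\le\|f\|_\infty/2$. Both inequalities always hold without the factor $1/2$. Hence $\rho\le1/2$.

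*Case (b): All such transpositions fix $f$.* Let $x_j$ be the number of double rows in position $j$. Let $d_j$ be $c_j$ minus the total number of double rows, so that $x_j+d_j$ single rows have position $j$. The total $x_1+x_2+x_3$ is fixed, and

$$P(x_1,x_2,x_3)\propto\prod_{j=1}^3\frac1{x_j!\,(x_j+d_j)!},\qquad x_j\ge\max(0,-d_j).$$

Each $x_j$ ranges over an interval of integers. By symmetry, $f$ is a function of $x_3$ and $g$ is a function of $x_1$. Write $\Delta f$ and $\Delta g$ for their largest absolute increments between consecutive values, and note that $\Delta f>0$.

Lowering $x_3$ by 1 raises $x=x_1+x_2$ by 1. The factors in the display are log-concave, so this increases the conditional laws of both $x_1$ and $x_2$ in the likelihood ratio order (Efron 1965). Under the quantile coupling, $x_1$ therefore increases by 0 or 1. The probability that it increases is the change in its conditional mean.

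There are $D=2x+d_1+d_2$ rows in positions 1 and 2, and $x+d_2$ of them receive a 0 in column 1. For $D>0$,

$$E(x_1\mid x)=\frac{x(x+d_2)}D=\frac14\Bigl(D-2d_1+\frac{d_1^2-d_2^2}D\Bigr).$$

Raising $x$ by 1 changes this mean by

$$\frac12-\frac{d_1^2-d_2^2}{2D(D+2)}.$$

If $D=0$, then $d_1=d_2=0$ and the change is $1/2$. Thus $\rho\Delta f\le\Delta g$ always, and $\rho\Delta f\le\Delta g/2$ if $|d_1|\ge|d_2|$. Symmetrically, $\Delta g\le\Delta f$ always, and $\Delta g\le\Delta f/2$ if $|d_3|\ge|d_2|$. Because $d_2$ lies between $d_1$ and $d_3$, at least one of these two conditions holds. Again $\rho\le1/2$.

The claim shows that $E_{23}E_{12}$ has norm at most $2^{-1/2}$ on the mean-zero functions in $L^2(p)$. Now let $f$ be any mean-zero function, and put $a=\|E_{12}f\|^2+\|E_{23}f\|^2$. Then

$$a=\langle f,E_{12}f+E_{23}f\rangle\le\|f\|\sqrt{(1+2^{-1/2})a}.$$

Consequently,

$$\mathcal E_{12}(f)+\mathcal E_{23}(f)=2\|f\|^2-a\ge(1-2^{-1/2})\|f\|^2\ge\tfrac14\mathcal E_{13}(f).\qquad∎$$

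## APPENDIX D: PROOF OF THEOREM 3

Take $k$ large. Call the rows of sum 3 *heavy* and the others *light*. Let $\xi_1$ be the number of light rows among the $k$ zeros of column 1, and let $V$ be the set of tables with $\xi_1=0$. We show that the simulation estimates $|V|$ instead of $Z$.

*The first column.* In (9), $v_\ell=0$ for $\ell<2k$. After that, $z_\ell$ equals $2k-1$ up to $\ell=H$, then $2k$ up to $\ell=m-k$, and then $m+k-\ell$. Since $z_m=k$, only the knot $m$ remains. The column is therefore conditional-Poisson, and each set of $k$ zeros has probability proportional to $3^{\xi_1}$.

*The second column.* The sorted residuals equal 3 up to row $k-\xi_1$, then 2 up to row $H+\xi_1$, and then 1. From (9):

- $v_\ell=\min(\ell,k-\xi_1)$ for $\ell<2k$;
- $z_\ell=k-1+\xi_1$ for $2k\le\ell\le H$;
- $z_\ell\ge k=z_m$ for $\ell>H$.

If $\xi_1=0$, the remaining knots are $k$, $H$, and $m$. The number of zeros placed in heavy rows is then uniform on $\{0,\ldots,k-1\}$.

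If $\xi_1\ge1$, the knot $H$ is discarded. Rows of residual 3 receive a 1, and all other rows form one block. Each set of $k$ zeros in this block has probability proportional to $4^{\xi_2}$, where $\xi_2$ counts the zeros in rows of residual 1.

*The last two columns.* At any step, a remaining knot $\ell<m$ has $v_\ell-v_{\ell-1}\ge1$ and $v_{\ell+1}-v_\ell\le0$, where $v_0=0$. By (9), this forces $s_\ell>s_{\ell+1}$. So the sampler treats rows of equal residual symmetrically. With two columns left, all completions are equivalent under permutations of such rows, and the completion is uniform.

*Counting.* For $j\le2k$,

$$\binom mj\Big/\binom Hj\le\Bigl(1+\frac G{H-2k}\Bigr)^{2k}\le2.\tag{D.1}$$

The tables of $V$ whose second column has all its zeros in light rows give

$$|V|\ge\binom Hk\binom Gk\binom H{k-1}.\tag{D.2}$$

For an upper bound, choose column 4 first. A heavy row has only one zero. In a table of $V$, the zeros of column 1 therefore lie among the $2k-1$ rows of column 4. The zeros of column 2 lie among the other $k-1$ of these rows and the light rows. Hence

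$$|V|\le\binom m{2k-1}\binom{2k-1}k\binom{G+k-1}k.$$

If column 4 lies entirely in heavy rows, then $G+2k-1$ rows each have one zero to place in columns 1–3. These columns need $k$, $k$, and $G-1$ zeros. So

$$Z\ge\binom H{2k-1}\binom{G+2k-1}k\binom{G+k-1}k.$$

Using (D.1) and $\binom Gk\ge k^k$, we obtain

$$|V|/Z\le(4/k)^k.\tag{D.3}$$

*The weights.* The law of $\xi_1$, and that of $\xi_2$ given a first column with $\xi_1\ge1$, both have the form

$$P(\xi=d)\propto\binom{H'}{k-d}\binom{G'}d\beta^d,\qquad H-k\le H'\le m,\quad G'\le G,\quad \beta\in\{3,4\}.$$

The ratio of each term to the preceding one is at most $4Gk/(H-2k)\le1/2$. Thus $P(\xi=0)\ge1/2$ and $P(\xi\ge d)\le2^{-d}$. It also follows that each individual column in these two laws has probability at least $1/\{2\binom mk\}$.

Divide $V$ into $k$ classes according to the number of heavy zeros in column 2. Each class has probability at least $1/(2k)$, and $q$ is constant on it. Therefore

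$$w(T)\le2k|V|\qquad\text{for }T\in V.\tag{D.4}$$

For $T\notin V$, put $d=\xi_1+\xi_2$. After two columns, $2k-d$ rows have residual 2. Column 4 has only $d-1$ further 1's to place, so there are at most $m^{d-1}$ completions. By (D.1) and (D.2),

$$w(T)\le4\binom mk^2m^{d-1}\le16\,m^dk^{-k}|V|.$$

Since $m\le11k^3$, this is at most $16(11/k)^{k/4}|V|=o(|V|)$ whenever $d\le k/4$. A run has $T\notin V$ and $d>k/4$ with probability at most $2\cdot2^{-k/8}$. With probability tending to 1, none of the $N\le2^{k/10}$ runs is of this kind.

Finally, $w1_V$ has mean $|V|$ and, by (D.4), variance at most $2k|V|^2$. Since $N\ge k^2$, its sample mean divided by $|V|$ tends to 1 in probability. The other runs contribute $o(|V|)$ to $\hat Z$. Hence both $\hat Z/|V|$ and the estimated probability of $V$ tend to 1 in probability. With probability tending to 1, all observed weights are at most $2k|V|$, which gives the bounds on $Q$ and $cv^2$. Inequality (D.3) gives the rest. ∎
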